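# A sharp factor for the Bethe free energy of switching linear dynamical systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the Bethe free energy of expectation propagation can fall below the negative log-likelihood $\ell$ of a switching linear dynamical system, when the data come from the system itself and are measured in units of the observation noise. The critical factor is the dimension $N$ of the continuous state. For every $\kappa>N$, the free energy of $T$ slices is with high probability at least $\ell/\kappa-O(T)$, uniformly in the model parameters for a given number of switch states. For every $N\ge2$, we give a three-slice system whose only fixed point is locally stable under damping and, at high signal-to-noise ratio, has free energy $(1+o(1))\ell/N$. Its belief concentrates on a switch state that the data rule out. For a tracker with outliers in two or more spatial dimensions, started with two undisturbed slices, we show that the global minimum misses every disturbance in the same limit.

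## 1 INTRODUCTION

An approximate inference algorithm can fail in two ways: it may not find the optimum of its objective, or the optimum may be wrong. For expectation propagation (Minka, 2001) in dynamic Bayesian networks, the first problem is addressed in (Heskes and Zoeter, 2002) by a double-loop algorithm that descends a Bethe free energy. Their simulations on switching linear dynamical systems suggest that the second problem is mild, since minima nearly always improve on the single forward pass known as GPB2 (Bar-Shalom and Li, 1993). The free energy also serves as an estimate of the negative log-likelihood, and as a criterion for choosing between fixed points (Minka, 2001). In this article we ask how good a guarantee it can offer.

Error bounds for expectation propagation are known under strong log-concavity (Dehaene and Barthelmé, 2015), which mixtures lack. For switching systems, the reported difficulties are mainly numerical (Barber, 2006). The closest negative result is (Cunningham et al., 2011), where the estimated Gaussian probability of a suitably chosen polyhedron is almost arbitrarily wrong. Limitations of the Bethe likelihood in loopy discrete models are studied in (Heinemann and Globerson, 2011). Our setting is more favorable to the algorithm: the graph is a chain, full covariance matrices are kept, and the data are typical for the model. We know of no earlier matching upper and lower bounds in this setting.

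In Section 2 we solve the fixed-point equations of a small system and find that its free energy is asymptotically too small by the factor $N$. The fixed point is unique, so no change of schedule, damping or optimizer can find a better one. In Section 3 we prove that no switching linear dynamical system does worse to leading order. Section 4 shows that the effect also governs the global minimum in an ordinary tracking model. Consequences and limitations are discussed in Section 5.

## 2 EXPECTATION PROPAGATION AND THE LIKELIHOOD

### 2.1 SWITCHING LINEAR DYNAMICAL SYSTEMS

Slice $t$ contains a switch $s_t$ with at most $M$ values, a state $z_t\in\mathbb R^N$, and an observation $y_t\in\mathbb R^D$. With $z_0=0$ and $\Phi(\cdot\,;m,V)$ the Gaussian density, the joint distribution is the product of the potentials

$$\psi_t=P(s_t|s_{t-1})\,\phi_t,\qquad \phi_t=\Phi(z_t;Az_{t-1},Q)\,\Phi(y_t;Cz_t,R).$$

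The matrices may depend on $t$, $s_{t-1}$ and $s_t$, and the transition probabilities may depend on $t$. Throughout we assume

$$Q\succ0,\qquad R\succeq I. \tag{1}$$

The second condition is a choice of units. It makes

$$\ell=-\log P(y),\qquad y=y_{1:T},$$

nonnegative. We can read $\ell$ as the code length of the data at the resolution of the sensor.

### 2.2 THE FREE ENERGY

We follow (Heskes and Zoeter, 2002), and let integrals include sums over switches. The beliefs $q_t(s_t,z_t)$ are conditional Gaussians. Together with two-slice distributions $\hat p_t$, they are called *feasible* if $\hat p_t$, $q_t$ and $\hat p_{t+1}$ agree on the distribution of $s_t$ and on the mean and covariance of $z_t$ given $s_t$. The last belief $q_T$ is matched to $\hat p_T$ only. The Bethe free energy is

$$F(\hat p,q)=\sum_{t=1}^T\int\hat p_t\log\frac{\hat p_t}{\psi_t}-\sum_{t=1}^{T-1}\int q_t\log q_t. \tag{2}$$

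We write $F^*(y)$ for its infimum over feasible beliefs.

A *fixed point* is a set of conditional Gaussian potentials $\alpha_t,\beta_t$, with $\alpha_0=\beta_T=1$, for which $\hat p_t\propto\alpha_{t-1}\psi_t\beta_t$ and $q_t\propto\alpha_t\beta_t$ are normalizable and feasible. Messages need not be normalizable and are identified up to constant factors. Substitution in (2) shows that at a fixed point

$$F=\sum_{t<T}\log\int\alpha_t\beta_t-\sum_{t\le T}\log\int\alpha_{t-1}\psi_t\beta_t. \tag{3}$$

Expectation propagation updates a message by collapsing a marginal of $\hat p_t$ to a conditional Gaussian with the same moments, and dividing by the opposite message. The damped version moves the canonical parameters a fraction $\epsilon$ of the way.

### 2.3 EXAMPLE: A SOURCE OF UNKNOWN SIGN

Take $T=3$, $D=N$, $L\ge2$ and $0<\eta<1$.

1. A source is *off* with probability $\eta$ and *on* otherwise. This is the switch $s_1$. The state $z_1$ has mean zero and covariance $\frac12I$ or $(L^2-\frac12)I$, respectively.
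2. For $t=2,3$, the state $z_t$ is $z_{t-1}$ plus noise of covariance $\frac12I$. The switch $s_2$ has one value. The observations $y_1,y_2$ are pure standard normal noise.
3. The switch $s_3=\pm1$ is a fair sign, and $y_3$ is $\sqrt2\,s_3z_3$ plus standard normal noise.

For large $L$, a glance at $|y_3|$ tells whether the source is on.

**Theorem 1.** *For every $y$ with $y_3\ne0$, this system has exactly one fixed point. It is locally asymptotically stable under damped forward-backward passes for all sufficiently small $\epsilon$.*

*Now let $N\ge2$ and $L\to\infty$, with $\eta\le\frac12$ and $\log(1/\eta)=o(\log L)$. Draw $y$ from the model given that the source is on. Then, in probability,*

$$\ell=N\log L+O(1),\qquad P(s_1=\mathrm{on}\,|\,y)\to1,$$

*whereas at the fixed point*

$$F=\log L+\log(1/\eta)+O(1),\qquad q_1(\mathrm{on})=O\big(\eta^{-2/3}L^{-2(N-1)/3}\big)\to0 .$$

**Proof.** Put $u=y_3/\sqrt2$, $r=|u|$ and $\Gamma=\Phi(y_1;0,I)\Phi(y_2;0,I)$. Since $\psi_1$ is conditional Gaussian, the update of $\alpha_1$ always returns $\psi_1$. The message $\beta_1$ is determined by the others and influences none of them. It remains to find Gaussian potentials $\alpha=\alpha_2$ and $\beta=\beta_2$ such that $a\beta$, $\alpha\beta$ and $\alpha b$, once normalized, have the same mean and covariance. Here

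$$a(z)=\eta\,\Phi(z;0,I)+(1-\eta)\,\Phi(z;0,L^2I),\qquad b(z)=\frac{1}{2(4\pi)^{N/2}}\sum_\pm e^{-|z\mp u|^2/2}.$$

*Backward update.* Write $\alpha=\exp(g^Tz-\frac12z^TGz)$, with $S=(I+G)^{-1}\succ0$. Then $\alpha b$ is a mixture of two Gaussians with covariance $S$ and means $S(g\pm u)$. Its weights are $(1\pm\theta)/2$, where $\theta=\tanh(u^TSg)$. Its moments are

$$m=S(g+\theta u),\qquad V=S+(1-\theta^2)Suu^TS .$$

Hence $V^{-1}=S^{-1}-kuu^T$ with $k=(1-\theta^2)/(1+(1-\theta^2)u^TSu)$. Division by $\alpha$ leaves the precision $I-kuu^T$ and the linear coefficient $(\theta-k\,u^Tm)u$. Let $x$ be the coordinate along $u$ and $z_\perp$ the remaining coordinates. Whatever $\alpha$ is, the update has the form

$$\beta(z)=\exp\big(hx-\tfrac12Jx^2-\tfrac12|z_\perp|^2\big),\qquad J<1. \tag{4}$$

*Forward update.* For $\beta$ as in (4), $a\beta$ is normalizable if and only if $J>-L^{-2}$. Along $u$, its off and on components have variances

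$$v_0=\frac1{1+J}<v_1=\frac1{L^{-2}+J}$$

and means $hv_0$ and $hv_1$. The coordinates $z_\perp$ are centered, isotropic and uncorrelated with $x$, so the new $\alpha$ factorizes over $x$ and $z_\perp$. From now on $g,G,m,v$ are the scalar parameters and moments along $u$, and $\tau=1/(1+G)$.

Let $w$ be the weight of the on component, so that $w=q_1(\mathrm{on})$ at a fixed point. With $\bar v=(1-w)v_0+wv_1$ we have

$$m=h\bar v,\qquad v=\bar v+w(1-w)h^2(v_1-v_0)^2,\qquad g=h\Big(\frac{\bar v}v-1\Big),\qquad G=\frac1v-J. \tag{5}$$

*Existence and uniqueness.* By (5), $gm\le0$. The backward update gives $m=\tau(g+r\tanh(r\tau g))$, so $gm>0$ unless $g=0$. Every fixed point therefore has $g=m=h=0$. The remaining equations are

$$J=1-\frac{r^2}{1+\tau r^2},\qquad \tau+\tau^2r^2=v=\bar v(J), \tag{6}$$

where the weight in $\bar v(J)$ is given by

$$\frac w{1-w}=\frac{1-\eta}{\eta}\Big(\frac2{1+L^2}\Big)^{(N-1)/2}\frac1L\sqrt{\frac{v_1}{v_0}}. \tag{7}$$

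The function $\bar v(J)$ is the mean of $x^2$ under $a\beta$, and has derivative $-\frac12\mathrm{Var}(x^2)<0$. It exceeds $\frac12$ and diverges as $J\downarrow-L^{-2}$. Also, $J$ increases with $\tau$. Thus $\tau+\tau^2r^2-\bar v(J(\tau))$ is strictly increasing on the interval $\{\tau>0:J(\tau)>-L^{-2}\}$. It is negative near the left end and tends to infinity, so it has exactly one root.

Conversely, define $\beta$ from this root and $\alpha$ by the forward update. Then (6) gives $1+G=1/\tau>0$. In the transverse directions, $\alpha b$ has the same positive precision as $\alpha\beta$. The backward update returns $\beta$, so this is a fixed point.

*Stability.* The composite update $\beta\mapsto\alpha\mapsto\beta$ takes values in the plane (4). The nonzero eigenvalues of its Jacobian are therefore those of its restriction to $(h,J)$, and the symmetry $x\to-x$ makes this restriction diagonal.

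By (5), $g=O(h^3)$, so the $h$ entry is zero. In the forward update, $dG/dJ=\mathrm{Var}(x^2)/(2v^2)-1\ge0$, because a mixture of centered Gaussians has $\langle x^4\rangle\ge3v^2$. In the backward update, $dJ/dG<0$ by (6). Hence every eigenvalue $\nu$ of the composite is real and nonpositive.

The eigenvalues $\xi$ of a damped forward-backward sweep solve $(\xi-1+\epsilon)^2=\epsilon^2\nu\xi$. Both roots lie in the open unit disc as soon as $\epsilon^2|\nu|<(2-\epsilon)^2$. The messages $\alpha_1,\beta_1$ only add eigenvalues $1-\epsilon$.

*Estimates.* From $\frac12<v\le v_1$ and $J>-L^{-2}$ we get $0<G<1/v+L^{-2}<3$. Hence

$$\tfrac14<\tau<1,\qquad \frac{r^2}{16}\le v\le1+r^2,\qquad 0\le(1-\tau)r^2\le Gr^2\le16+\frac{r^2}{L^2}. \tag{8}$$

Inserting $v_0>\frac12$ and $v_1\le v/w$ in (7) gives

$$w^3\le\frac{2^N(1+r^2)}{\eta^2L^{2N}}. \tag{9}$$

In (3) the two terms containing $\beta_1$ cancel, which leaves

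$$e^{-F}=\Gamma\,\frac{\int a\beta\,\int\alpha b}{\int\alpha\beta}
=\frac{\Gamma\,\eta\sqrt{v_0}}{2^{(N-1)/2}(4\pi)^{N/2}(1-w)}\cdot\frac{e^{-(1-\tau)r^2/2}}{\sqrt{1+\tau r^2}}, \tag{10}$$

with $\frac12<v_0<\frac43$. The exact likelihood is

$$P(y)=\Gamma\big[\eta\,\Phi(y_3;0,4I)+(1-\eta)\,\Phi(y_3;0,2(L^2+1)I)\big].$$

When the source is on, $r/L$ converges in distribution to the length of a standard normal vector. The claims now follow from this expression and (8)–(10). ∎

The collapse turns the two peaks at $\pm u$ into a needle that is long in one direction only. The past can imitate this needle with the source almost surely off, by placing a tiny weight very far away. The free energy then pays for one uncertain coordinate where the likelihood pays for $N$.

A single forward pass does better. It predicts $y_3$ by a Gaussian with covariance $2(1+\eta+(1-\eta)L^2)I$, and so obtains $\ell$ up to $O(1)$. With $\eta=1/\log L$, the conditioning in Theorem 1 can be dropped. The prior, GPB2 and the exact posterior then all say "on" with probability tending to one, and the only fixed point says "off".

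## 3 BOUNDING THE FREE ENERGY

### 3.1 THE FACTOR $N$ IS THE WORST CASE

One might expect repeated collapses in a long chain to compound the error. To leading order they do not, even if the dynamics are unstable or the switches mix slowly.

**Theorem 2.** *Assume (1), let $\kappa>N$, and put*

$$c=\kappa\Big(N+\frac12+\frac N2\log M\Big)+\log\Big(1+\frac2{\kappa-N}\Big).$$

*There is a probability density $\tilde P$, depending on the model and on $\kappa$, such that*

$$e^{-\kappa F^*(y)}\le e^{cT}\tilde P(y)\quad\text{for all }y. \tag{11}$$

*If $y$ is drawn from the model, then with probability at least $1-\delta$,*

$$\frac{\ell-cT-\log(1/\delta)}{\kappa}\;\le\;F^*(y)\;\le\;\ell+T\log M. \tag{12}$$

*For $\kappa\le N$, (11) fails with every constant $c$ that is independent of the model parameters, already for $M=2$ and $T=3$.*

Consider any sequence of models with $M,N$ fixed and $\ell/T\to\infty$ in probability. Then (12) gives, in probability,

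$$\frac1N-o(1)\le\frac{F^*}{\ell}\le1+o(1).$$

Theorem 1 attains the left end, and any system without switching attains the right end. For a scalar state the two ends coincide. The lower bound applies to all feasible beliefs, and hence to every fixed point and every outer iterate of the double-loop algorithm.

The proof has two steps. We first show that collapsing gains little more than adding process noise chosen with hindsight. We then bound what such noise can gain.

### 3.2 COLLAPSE AS EXTRA PROCESS NOISE

Fix a switch path $s=s_{1:T}$. For each $t<T$, add independent Gaussian noise of covariance $W_t\succeq0$ to $z_t$ just after $y_t$ is emitted. The observations are then Gaussian, with a mean $n_s$ that does not depend on $W$ and covariance

$$K_s(W)=K_s(0)+\sum_{t<T}O_tW_tO_t^T,\qquad K_s(0)\succeq I. \tag{13}$$

Each $O_t$ is a $DT\times N$ matrix determined by the model and the path.

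Given feasible beliefs, let $\mu$ be the Markov chain on paths with pair marginals $\hat p_t(s_{t-1},s_t)$. Let $V_t=V_t(s_t)$ be the covariance of $q_t(z_t|s_t)$. We write $\mathrm{KL}(p|\chi)=\int p\log(p/\chi)$ also when $\chi$ is not normalized.

**Lemma 3.** *All feasible beliefs satisfy*

$$F\ge\mathrm{KL}\big(\mu\,|\,P(s)\big)-\big\langle\log\Phi(y;n_s,K_s(V))\big\rangle_\mu-(T-1)N\big(1+\tfrac12\log M\big).$$

**Proof.** Assume $F<\infty$. A superscript $s$ denotes conditioning on the switch values of the path. By feasibility, $\int q_t\log q_t=\int\hat p_{t+1}\log q_t$. With $q_0=1$, therefore,

$$F=\sum_t\mathrm{KL}(\hat p_t\,|\,q_{t-1}\psi_t)=\mathrm{KL}\big(\mu\,|\,P(s)\big)+\sum_tF_t,\qquad F_t=\big\langle\mathrm{KL}(\hat p_t^s\,|\,q_{t-1}^s\phi_t)\big\rangle_\mu. \tag{14}$$

Run the unnormalized Kalman filter with the extra noise:

$$\chi_1=\phi_1,\qquad\chi_t^+=\chi_t*\Phi(\cdot\,;0,V_t),\qquad\chi_{t+1}=\int dz_t\,\chi_t^+\phi_{t+1}.$$

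Both $\chi_t$ and $\chi_t^+$ depend on the path only through $s_{1:t}$, and $\int\chi_T=\Phi(y;n_s,K_s(V))$. Let $\bar p_t^s$ be the $z_t$-marginal of $\hat p_t^s$, and define

$$E_t=\langle\mathrm{KL}(\bar p_t^s|\chi_t)\rangle_\mu,\qquad E_t^+=\langle\mathrm{KL}(q_t^s|\chi_t^+)\rangle_\mu .$$

Note that $E_1=F_1$ and $E_T\ge-\langle\log\int\chi_T\rangle_\mu$. It suffices to prove

$$E_t\le F_t+E_{t-1}^+,\qquad E_t^+\le E_t+N\big(1+\tfrac12\log M\big). \tag{15}$$

*Propagation.* Marginalization does not increase the divergence, so

$$\mathrm{KL}(\bar p_t^s|\chi_t)\le\mathrm{KL}(\hat p_t^s|\chi_{t-1}^+\phi_t)=\mathrm{KL}(\hat p_t^s|q_{t-1}^s\phi_t)+\int\hat p_t^s\log\frac{q_{t-1}^s}{\chi_{t-1}^+}.$$

The last logarithm is quadratic in $z_{t-1}$ and does not depend on $s_t$. Average over $s_t$ given $s_{1:t-1}$. By the Markov property and feasibility, the last term becomes $\mathrm{KL}(q_{t-1}^s|\chi_{t-1}^+)$. This proves the first inequality.

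*Collapse.* Write $\chi_t=Z\,\Phi(\cdot\,;n,S)$. Let $(m',V')$ be the moments of $\bar p_t^s$ and $(m,V)$ those of $q_t^s$. Put $\omega=\mu(s_{t-1}|s_t)$, with $\omega=1$ for $t=1$. Moment matching says

$$V=\sum_{s_{t-1}}\omega\,\big[V'+(m'-m)(m'-m)^T\big]. \tag{16}$$

Write $|x|_S^2=x^TS^{-1}x$, and let $x_1,\dots,x_N>0$ be the eigenvalues of $S^{-1}V'$. Since Gaussians maximize entropy for given moments,

$$2\,\mathrm{KL}(\bar p_t^s|\chi_t)+2\log Z\ge\sum_i(x_i-1-\log x_i)+|m'-n|_S^2 .$$

On the other hand, $\mathrm{tr}[(S+V)^{-1}V]\le N$ gives

$$2\,\mathrm{KL}(q_t^s|\chi_t^+)+2\log Z\le\log\det(I+V^{-1}S)+|m-n|_{S+V}^2 .$$

By Cauchy–Schwarz, $|m-n|^2_{S+V}\le|m'-n|_S^2+|m-m'|_V^2$. By (16), $V\succeq\omega V'$, so

$$\log\det(I+V^{-1}S)\le N\log\frac1\omega+\sum_i\log\Big(1+\frac1{x_i}\Big)\le N\log\frac1\omega+\sum_i(x_i-\log x_i).$$

The divergence thus increases by at most $\frac12\big(N+N\log(1/\omega)+|m-m'|_V^2\big)$. Under $\mu$, the mean of $\log(1/\omega)$ is a conditional entropy, at most $\log M$. The mean of $|m-m'|_V^2$ is at most $N$ by (16). This proves (15). ∎

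### 3.3 THE VALUE OF HINDSIGHT

The covariances $V_t$ depend on the data. We remove this dependence with a two-part code, in the style of minimum description length (Grünwald, 2007). Each noise term is replaced by an isotropic one, so that a single integer per slice describes it. This multiplies its contribution to the log-determinant by at most $N$, apart from rounding.

**Lemma 4.** *For every path $s$ and every $\kappa>N$ there is a probability density $\tilde P_s$ such that, for all $y$ and $W$,*

$$\Phi(y;n_s,K_s(W))^\kappa\le\Big[e^{\kappa/2}\Big(1+\frac2{\kappa-N}\Big)\Big]^{T-1}\tilde P_s(y).$$

**Proof.** Let $K_0,\dots,K_{T-1}$ be the partial sums in (13). For a sequence $k=(k_1,\dots,k_{T-1})$ of nonnegative integers, with sum $|k|$, define $H_0=K_0$ and

$$H_t=H_{t-1}+(e^{k_t}-1)\,H_{t-1}^{1/2}\Pi_tH_{t-1}^{1/2}.$$

Here $\Pi_t$ is the orthogonal projector onto the range of $H_{t-1}^{-1/2}O_t$. It has rank at most $N$, so $H(k)=H_{T-1}$ satisfies $\det H(k)\le e^{N|k|}\det K_0$.

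Given $W$, choose successively $k_t=\lceil\log(1+\rho_t)\rceil$, where $\rho_t$ is the largest eigenvalue of $H_{t-1}^{-1/2}O_tW_tO_t^TH_{t-1}^{-1/2}$. Then $H_t\succeq H_{t-1}+O_tW_tO_t^T$, so $H_t\succeq K_t$ by induction. It follows that

$$1+\rho_t\le\det\big(I+W_t^{1/2}O_t^TK_{t-1}^{-1}O_tW_t^{1/2}\big)=\frac{\det K_t}{\det K_{t-1}},$$

and hence $\det K_s(W)\ge e^{|k|-(T-1)}\det K_0$. Combine the two determinant bounds with $H(k)\succeq K_s(W)$, $\kappa\ge1$ and $\det K_0\ge1$ to obtain

$$\Phi(y;n_s,K_s(W))^\kappa\le e^{\kappa(T-1)/2}\,e^{-(\kappa-N)|k|/2}\,\Phi(y;n_s,H(k)).$$

Let $\tilde P_s$ be the mixture of all the densities $\Phi(y;n_s,H(k))$, with weights proportional to $e^{-(\kappa-N)|k|/2}$. The normalizer of these weights is

$$\big(1-e^{-(\kappa-N)/2}\big)^{-(T-1)}\le\Big(1+\frac2{\kappa-N}\Big)^{T-1}.\qquad ∎$$

**Proof of Theorem 2.** Put $\tilde P=\sum_sP(s)\tilde P_s$. The two lemmas, $\kappa\ge1$ and Jensen's inequality give, for all feasible beliefs,

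$$\kappa F\ge\mathrm{KL}\big(\mu\,|\,P(s)\big)-\langle\log\tilde P_s(y)\rangle_\mu-cT\ge-\log\tilde P(y)-cT .$$

This is (11). By Markov's inequality, $\tilde P(y)\le P(y)/\delta$ with probability at least $1-\delta$, which gives the lower bound in (12).

For the upper bound, take the exact marginals conditional on the most probable path $s$. They are feasible and have $F=-\log P(s,y)\le\ell+T\log M$.

Finally, take $\eta=\frac12$ in Section 2.3. Equations (8) and (10) hold for every $N\ge1$. They give $e^{-F^*}\ge c_N\Gamma/r$ for $1\le r\le L$, with $c_N>0$ depending only on $N$. Since $F^*\ge0$ by (14), for $\kappa\le N$ we have $e^{-\kappa F^*}\ge(c_N\Gamma/r)^N$ on this region. The integral of the right-hand side is a constant times $\int_1^Ldr/r=\log L$. This is unbounded, so (11) cannot hold uniformly. ∎

## 4 RESULTS FOR A TRACKING MODEL

The system of Section 2.3 was designed to be solvable. We now consider a time-homogeneous model with two switch states and no sign ambiguity.

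A target has a position and a velocity in $\mathbb R^D$, so $N=2D$, and

$$A=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad C=\begin{pmatrix}I&0\end{pmatrix}.$$

In the *quiet* state $s_t=0$ we have $Q=I$ and $R=I$. In the *disturbed* state $s_t=1$ we have $Q=L^2I$ and $R=L^2I$. The initial and transition probabilities of the switch are fixed and positive. For a path $s$, with $s_t=0$ for $t\le0$, let

$$B(s)=\{t\le T:\ 1\in\{s_t,s_{t-1},s_{t-2}\}\}.$$

We fix $T$, the true path $s^\circ$, and the standard normal variables that drive the noise. We then let $\lambda=\log L\to\infty$. Constants may depend on everything that is fixed.

**Theorem 5.** *Let $D\ge2$, $s_1^\circ=s_2^\circ=0$ and $B^\circ=B(s^\circ)$. For almost every realization of the noise,*

$$\ell=D|B^\circ|\lambda+O(1),\qquad F^*=|B^\circ|\lambda+o(\lambda).$$

*The exact posterior has $P(s_t=1|y)\to1$ at every true disturbance that has no other in the three slices before it. Any feasible beliefs with $F\le F^*+o(\lambda)$ have $q_t(s_t=1)\to0$ for all $t$.*

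**Proof.** We change variables to the second differences $d_t=y_t-2y_{t-1}+y_{t-2}$, with $y_0=y_{-1}=0$. This map has determinant one. Let $\xi_t,\upsilon_t,e_t$ be the position, velocity and observation noise, all zero for $t\le0$. Then

$$d_t=\xi_t-\xi_{t-1}+\upsilon_{t-1}+e_t-2e_{t-1}+e_{t-2}.$$

Almost surely, $|d_t|$ is of exact order $L$ for $t\in B^\circ$ and bounded otherwise.

*The exact posterior.* The three noises of slice $t$ enter $(d_t,d_{t+1},d_{t+2})$ with the linearly independent patterns $(1,-1,0)$, $(0,1,0)$ and $(1,-2,1)$. Hence the covariance of $d$ given $s$ lies between two constant multiples of the block-diagonal matrix $\Lambda_s$ that has blocks $L^2I$ on $B(s)$ and $I$ elsewhere.

So $P(y|s)$ is of exact order $L^{-D|B(s)|}$ if $B(s)\supseteq B^\circ$, and is exponentially small in $L^2$ otherwise. This gives $\ell$, and the posterior concentrates on paths with $B(s)=B^\circ$. At a disturbance as in the statement, $t\in B^\circ$ and $t-1\notin B^\circ$, which forces $s_t=1$.

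*Upper bound on $F^*$.* The idea is to reflect a skewed distribution about its mean. This moves the bulk of the mass and preserves the first two moments.

Put $\bar y_t=0$ for $t\le2$ and $\bar y_t=y_t$ otherwise. Define

$$z_t^-=(\bar y_t,\ \bar y_t-\bar y_{t-1}),\qquad z_t^+=(\bar y_t,\ \bar y_{t+1}-\bar y_t),\qquad\Delta_t=z_t^+-z_t^-,$$

with $z_T^+=z_T^-$. Then $Az_{t-1}^+=z_t^-$, $C\Delta_t=0$ and $\Delta_1=0$. For $t<T$, $|\Delta_t|=|d_{t+1}|+O(1)$. Set

$$w=\lambda^{-1/2},\qquad\omega=\frac w{1-w},\qquad\zeta_{t-1}=A^{-1}\Big(z_t^-+\frac{\Delta_t}{2\omega}\Big),\qquad\zeta_T=0 .$$

For $t\ge2$, let $\hat p_t$ consist of three Gaussians with identity covariance.

| $(s_{t-1},s_t)$ | weight | mean of $z_{t-1}$ | mean of $z_t$ |
|---|---|---|---|
| $(0,0)$ | $1-2w$ | $z_{t-1}^+$ | $z_t^-$ |
| $(0,1)$ | $w$ | $z_{t-1}^+-\Delta_{t-1}/(2\omega)$ | $\zeta_t$ |
| $(1,0)$ | $w$ | $\zeta_{t-1}$ | $z_t^-+\Delta_t/(2\omega)$ |

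Let $\hat p_1$ be $(1-w)\Phi(z_1;0,I)$ for $s_1=0$ and $w\,\Phi(z_1;\zeta_1,I)$ for $s_1=1$.

Both $\hat p_t$ and $\hat p_{t+1}$ give $s_t=1$ the probability $w$ and the conditional distribution $\Phi(z_t;\zeta_t,I)$. Given $s_t=0$, both have mean $z_t^-+\Delta_t/2$ and covariance $I+\frac{1-\omega}{4\omega}\Delta_t\Delta_t^T$. These beliefs are therefore feasible.

We evaluate (2). The entropies of the $\hat p_t$ are bounded. In the first and third rows, the means obey the dynamics exactly and fit $y_t$ up to $O(1)$, so these rows contribute $O(1)$ to $-\langle\log\psi_t\rangle$. The second row has residuals $O(L/w)$ and contributes $O(w\lambda+1/w)=O(\sqrt\lambda)$. The two components of $\hat p_1$ behave in the same way. The entropy of $q_t$ is at most $\lambda+O(\log\lambda)$ if $t+1\in B^\circ$, and $O(\log\lambda)$ otherwise. Thus

$$F^*\le|B^\circ|\lambda+O(\sqrt\lambda). \tag{17}$$

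*Lower bound.* Take any sequence of feasible beliefs with $F=O(\lambda)$, and pass to a subsequence along which $\mu\to\mu_\infty$. Fix a path $s$ with $\mu_\infty(s)>0$. Let $K$ be the covariance $K_s(V)$ in the coordinates $d$. Every path has $-\log\Phi\ge0$ in Lemma 3, and $\det K\ge1$, so

$$d^TK^{-1}d=O(\lambda). \tag{18}$$

By (14), $F$ is a sum of divergences between normalized distributions plus the nonnegative terms $-\langle\log\Phi(y_t;Cz_t,R)\rangle$. Whenever $s_t=0$, the weight $q_t(0)$ stays bounded away from zero, and therefore

$$\langle|y_t-Cz_t|^2\rangle_{q_t(\cdot|0)}=O(\lambda). \tag{19}$$

Let $(\xi_t',\upsilon_t')$ be the extra noise, with covariance $V_t$. It adds $\xi_t'+\upsilon_t'$ to $d_{t+1}$ and $-\xi_t'$ to $d_{t+2}$. If $s_t=0$, then $\xi_t'$ has covariance $O(\lambda)$ by (19).

Let $t\in B^\circ\setminus B(s)$, so that $t\ge3$ and $s_t=s_{t-1}=s_{t-2}=0$. Let $X_t$ be the covariance of $\xi_{t-1}'+\upsilon_{t-1}'$. The diagonal block $K_{tt}$ equals $X_t+O(\lambda)$. Since $d^TK^{-1}d\ge|d_t|^2/\|K_{tt}\|$, (18) forces $\|X_t\|$ to be at least a constant times $L^2/\lambda$.

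Write $[X_t]$ for the matrix with $X_t$ in diagonal block $t$ and zeros elsewhere. By the inequality $(a-b)^2\ge a^2/2-b^2$, the extra noise of slice $t-1$ contributes at least $\frac12[X_t]-O(\lambda)I$ to $K$. Keep only a fraction $c_1/\lambda$ of each such contribution, and drop the other extra noise. For a small constant $c_1>0$, the negative part is absorbed by the original covariance. With another constant $c_2>0$ we get

$$K\succeq c_2\Lambda_s+\frac{c_1}{2\lambda}\sum_{t\in B^\circ\setminus B(s)}[X_t].$$

The right-hand side is block diagonal, so

$$\tfrac12\log\det K\ge\big(D|B(s)|+|B^\circ\setminus B(s)|\big)\lambda-O(\log\lambda).$$

Lemma 3 now gives, along the subsequence,

$$\liminf F/\lambda\ge|B^\circ|+(D-1)\big\langle|B(s)|\big\rangle_{\mu_\infty}.$$

Together with (17), this determines $F^*$. If $F\le F^*+o(\lambda)$ and $D\ge2$, every limit $\mu_\infty$ is concentrated on paths with $B(s)=\emptyset$, that is, on the path that is quiet throughout. ∎

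By (19), the position belief in the quiet state then follows every observation to within $O(\sqrt{\log L})$, including outliers at a distance of order $L$ from the target. The double-loop algorithm never increases $F$. Started from the beliefs in the table, all its outer iterates therefore share this behavior.

## 5 DISCUSSION AND CONCLUSIONS

On data from the model, the Bethe free energy can understate the code length by a factor $N$ and, to leading order, by no more. Two ingredients produce this factor.

1. Expectation constraints let a component of negligible weight supply a large covariance, which then acts like process noise fitted to the data.
2. Noise of rank one, fitted in this way, explains a jump in $N$ dimensions at the price of one.

This limits how far the conclusions of (Heskes and Zoeter, 2002) can be strengthened. Their empirical finding that iteration improves on GPB2 cannot become a general theorem about the switch beliefs or the likelihood, even for typical data and a unique, stable fixed point. Replacing their local minimizer by a global one gives no guarantee either, as Theorem 5 shows.

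The effect also matters for learning. Suppose that the source in Section 2.3 is always on, so that $\eta=0$ and the likelihood estimate is exact. For $N\ge2$ and large $L$, the free energy prefers the wrong model $\eta=\frac12$ by a likelihood ratio of order $L^{N-1}$.

Our results have restrictions. The stability in Theorem 1 is local, and the admissible step size depends on the instance. Theorem 2 controls the value of the free energy, so it does not promise accurate beliefs even for $N=1$. Its term linear in $T$ has not been optimized and dominates at low signal-to-noise ratio. Theorem 5 concerns near-global minima at a fixed horizon. It leaves open whether the tracker also has accurate local minima, and whether forward-backward passes from the usual initialization find them.

## References

Bar-Shalom, Y. and Li, X.-R. (1993). *Estimation and Tracking: Principles, Techniques, and Software*. Artech House.

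Barber, D. (2006). Expectation correction for smoothed inference in switching linear dynamical systems. *Journal of Machine Learning Research*, 7:2515–2540.

Cunningham, J., Hennig, P., and Lacoste-Julien, S. (2011). Gaussian probabilities and expectation propagation. arXiv:1111.6832.

Dehaene, G. and Barthelmé, S. (2015). Bounding errors of expectation-propagation. In *NIPS 28*.

Grünwald, P. (2007). *The Minimum Description Length Principle*. MIT Press.

Heinemann, U. and Globerson, A. (2011). What cannot be learned with Bethe approximations. In *UAI 2011*. arXiv:1202.3731.

Heskes, T. and Zoeter, O. (2002). Expectation propagation for approximate inference in dynamic Bayesian networks. In *UAI 2002*. arXiv:1301.0572.

Minka, T. (2001). Expectation propagation for approximate Bayesian inference. In *UAI 2001*. arXiv:1301.2294.
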